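# Exact Realization of Functions by Random Neural Networks with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bipolar and clamped versions of Gelenbe's random neural network (the BGNN and the CGNN) are known to approximate every continuous function on $[0,1]^s$. This paper determines when the error can be made zero. Feedforward BGNNs realize precisely the rational functions whose denominator does not vanish on the cube. BGNNs of arbitrary topology realize precisely the algebraic functions, analytic near the cube, that come back with their original values when continued along real paths in a uniform neighborhood of the non-negative orthant. Thus $\sqrt{2+x}$ and $\sqrt[3]{2-x}$ can be realized, while $\sqrt{2-x}$ and $\sqrt{1+x_1x_2}$ cannot. We also characterize the outputs of the CGNN up to a scale factor, and show that a function of $s$ variables may need $s$ feedback connections.

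## 1 Introduction

In Gelenbe's random neural network (GNN) [1], neurons exchange excitatory and inhibitory spikes, and the stationary state is obtained from a system of quadratic equations. Two features restrict the design of such networks. The stationary state is unique, and each spike reaches at most one neuron, so that the weights leaving a neuron cannot add up to more than its firing rate.

Gelenbe, Mao and Li proved that the feedforward bipolar network (BGNN) [2] and clamped network (CGNN) are universal approximators on $[0,1]^s$ [3], and that $s$ hidden layers suffice [4]. Later constructions are surveyed in [5]. The proofs in [3, 4] replace the target by a sum of products of terms $1/(a+x_v)$ and then realize this sum with no error. They leave open which other functions can be realized with no error, whether feedback adds any, and whether the two models realize the same ones. It is known that feedforward outputs have explicit rational expressions, while recurrent outputs are generally found numerically [6]. We know of no description of either class.

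The closest results concern other models. Mossel and Peres [7] showed that finite automata reading a biased coin simulate exactly the rational maps of $(0,1)$ into itself with rational coefficients. Anderson and Moon [8] realize sums and products as stationary means of stochastic reaction networks. Hemery and Fages [9] showed that deterministic reaction networks stabilize exactly the algebraic functions. Their construction selects a branch by its basin of attraction and reads signals without consuming them. Neither device is available in a GNN, and the answer here turns out to be different. It depends on the behavior of the function at inputs that the network never receives.

Section 2 describes the models and defines the *return property*. Section 3 proves that this property is necessary for exact realization. Section 4 proves that it is sufficient for the BGNN, which gives our main result, Theorem 4, and then treats the CGNN. Section 5 bounds the amount of feedback from below, and Section 6 concludes. We use classical tools of real algebraic geometry, for which [10] is a general reference.

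## 2 The GNN, the BGNN and the CGNN

The input is $x\in I=[0,1]^s$. As in [4], the $v$-th input neuron has firing rate 1, receives no connections, and acts as a source of spikes of rate $x_v$. The other neurons are numbered $1,\dots,n$. Neuron $i$ has firing rate $r(i)>0$ and exogenous excitatory and inhibitory rates $\Lambda(i),\lambda(i)\ge0$. A spike leaving $j$ excites or inhibits $i$ with probability $p^\pm(j,i)$, and $\omega^\pm(j,i)=r(j)p^\pm(j,i)$. The network equations are

$$q_i\,[r(i)+\lambda^-(i)]=\lambda^+(i),\qquad i=1,\dots,n, \tag{1}$$

where

$$\lambda^+(i)=\Lambda(i)+\sum_v x_v\omega^+(v,i)+\sum_j q_j\omega^+(j,i),$$

$$\lambda^-(i)=\lambda(i)+\sum_v x_v\omega^-(v,i)+\sum_j q_j\omega^-(j,i).$$

Every neuron $j$, including each input neuron, satisfies

$$\sum_i[\omega^+(j,i)+\omega^-(j,i)]\le r(j). \tag{2}$$

All networks are assumed to have the following two properties.

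- They are *open*: no non-empty set of neurons sends all its spikes back into itself as excitation. Equivalently, the $n\times n$ matrix $P^+=(p^+(j,i))$ has spectral radius less than 1. Feedforward networks are always open.
- They are *stable*: for each $x\in I$, system (1) has a solution in $[0,1)^n$.

Nothing is assumed for $x\notin I$. There we use (1) only as a system of polynomial equations.

**Theorem 1.** (Gelenbe [1]) *If $q\in[0,1)^n$ solves (1), the stationary distribution of the potentials is $\prod_i(1-q_i)q_i^{k_i}$. In particular, neuron $i$ has average potential $A_i=q_i/(1-q_i)$.*

### 2.1 The Output of the Network

In the BGNN some neurons are negative, which reverses the sign of their potential and exchanges the roles of the two kinds of spikes. After relabeling the connections, its equations are again (1), and we understand openness in this labeling. Conversely, any neuron of a GNN can be made negative by relabeling. The outputs used in [4] are

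$$Y(q)=\frac{q_{O,+}}{1-q_{O,+}}-\frac{q_{O,-}}{1-q_{O,-}}\quad\text{(BGNN)},\qquad Y(q)=\frac{q_O}{1-q_O}+c\quad\text{(CGNN)}. \tag{3}$$

A network *realizes* $f$ if its output equals $f(x)$ for every $x\in I$.

### 2.2 The Return Property

A *Nash function* on an open box is a real analytic function satisfying a non-trivial polynomial equation $\Phi(x,f(x))=0$. Put

$$I_\delta=(-\delta,1+\delta)^s,\qquad \Omega_\delta=(-\delta,\infty)^s.$$

Let $f$ be Nash on $I_\delta$. A *$\delta$-continuation* of $f$ is a pair $(\gamma,\varphi)$, defined on a neighborhood of $[0,1]$, such that:

- $\gamma$ is a path in $\Omega_\delta$ with Nash coordinates, and $\gamma(0)\in I_\delta$;
- $\varphi$ is real analytic apart from poles, and $\varphi=f\circ\gamma$ near $0$.

**Definition.** *A function $f:I\to\mathbb R$ has the return property if, for some $\delta>0$, it extends to a Nash function on $I_\delta$, and every $\delta$-continuation with $\gamma(1)\in I_\delta$ satisfies $\varphi(1)=f(\gamma(1))$.*

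The property persists when $\delta$ is decreased. Four examples show its scope.

- A function that is Nash on some $\Omega_\delta$, such as $\sqrt{2+x}$, has the property, because $\varphi=f\circ\gamma$ throughout.
- The function $\sqrt[3]{2-x}$ has it, and so does the real root of $y^3-3y=x-4$, although the latter equation has three real roots for $2<x<6$. In both cases $\varphi$ keeps satisfying the equation, which has only one real root for $x<2$.
- The function $\sqrt{2-x}$ does not have it. Take $\gamma(\tau)=2-(1-2\tau)^2$ and $\varphi(\tau)=1-2\tau$.
- The function $\sqrt{1+x_1x_2}$ does not have it, although it is analytic at every point of the closed orthant. With $p=4\tau(1-\tau)$ and $k>1/\delta$, take $\gamma=(1+kp,\,-p/(1+kp))$ and $\varphi=1-2\tau$.

## 3 A Necessary Condition for Exact Realization

The first lemma confines certain solutions of (1) to a region that they cannot leave. Inequalities between vectors are coordinatewise, and $|\cdot|$ is the maximum norm. The proof is in the Appendix.

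**Lemma 1.** *For every network there are constants $0<\delta\le\eta\le1$ and $C$ such that:*

*(a) If $x\in\Omega_\delta$ and $q\ge-\eta$ solves (1), then $-\eta/2\le q\le C(1+|x|)$. If also $x\ge0$, then $q\ge0$.*

*(b) For $x\in I_\delta$ there is exactly one solution $q(x)\ge-\eta$. It is a Nash function of $x$, and $q(x)<1$.*

The second lemma shows that the solutions can follow any continuation of the output, provided that they may move back and forth along the path.

**Lemma 2.** *Let $(\gamma,\varphi)$ be a $\delta$-continuation of $Y(q(x))$, with $\delta,\eta$ as in Lemma 1. There is a continuous path $(\tau,q)$ in $[0,1]\times[-\eta,\infty)^n$, starting at $\tau=0$ and ending at $\tau=1$, along which $q$ solves (1) for $x=\gamma(\tau)$, and $Y(q)=\varphi(\tau)$ except at finitely many points.*

**Proof:** The germs at $0$ of $\tau$, $\gamma(\tau)$ and $q(\gamma(\tau))$ generate an algebraic function field of one variable inside $\mathbb R((\tau))$. This inclusion defines a real point $p_0$ of the non-singular projective curve of the field, and $\tau$ is a local coordinate there. The real component through $p_0$ is a circle, on which the generators are meromorphic functions $\tau,x,q$ satisfying (1).

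Follow the circle from $p_0$ in the direction of increasing $\tau$. Since $\tau<0$ on the other side of $p_0$, there is a first point $p_1\ne p_0$ with $\tau(p_1)\in\{0,1\}$. On the arc from $p_0$ to $p_1$, the identity theorem gives $x=\gamma(\tau)$ and $Y(q)=\varphi(\tau)$ as meromorphic functions. By Lemma 1(a), no $q_i$ can reach $-\eta$ or a pole on this arc.

Suppose that $\tau(p_1)=0$. By Lemma 1(b), $q=q(\gamma(\tau))$ just before $p_1$, as it is just after $p_0$. Then infinitely many pairs of distinct points give the same values to all the generators. This is impossible, since the generators define a birational map. Hence $\tau(p_1)=1$. **Q.E.D.**

**Theorem 2.** *Every function realized by a BGNN or a CGNN has the return property.*

**Proof:** By Lemma 1(b), $f=Y(q(x))$ is Nash on $I_\delta$. If $\gamma(1)\in I_\delta$, uniqueness forces the path of Lemma 2 to end at $q(\gamma(1))$, where $Y$ is continuous. Thus $\varphi(1)=f(\gamma(1))$. **Q.E.D.**

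## 4 Exact Realization of Functions of s Variables

### 4.1 Technical Premises

We will build networks with auxiliary inputs and then supply those inputs by feedback. Because of (2), we must count the spikes that the auxiliary inputs provide. Lemmas 3 to 9 are proved in the Appendix.

Fix $m\ge0$ and let $D=I\times[0,3]^m$, with points $(x,y)$. Write $\|\cdot\|$ for the supremum norm on $D$. A *module* is an open network fed by sources of rates $x_v$ and $y_k$, stable at every point of $D$, in which the sources are exempt from (2). It has an *outlet*, which is a non-negative linear combination of $1$, the $x_v$, the $y_k$ and the $q_j$. The coefficient of $q_j$ counts in (2) as a weight leaving $j$.

The value of an outlet, as a function on $D$, is a *flow*. The *load* of a module is the total weight leaving $y_1,\dots,y_m$, including their coefficients in the outlet. Let $\mathcal F$ be the set of flows, and let $\ell(P)$ be the infimum of the loads of modules with flow $P$.

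**Lemma 3.** *The functions $1,x_v,y_k$ are flows. If $P,Q\in\mathcal F$, then:*

*(a) For constants $a,b\ge0$, $aP+bQ\in\mathcal F$ and $\ell(aP+bQ)\le a\ell(P)+b\ell(Q)$.*

*(b) $G=P/(1+Q)\in\mathcal F$ and $\ell(G)\le\ell(P)+\|G\|\,\ell(Q)$.*

*(c) If $P,Q<1/2$ on $D$, there are flows $a,b$ with*

$$a-b=P-Q,\qquad 1+a+b=\sqrt{1+2(P+Q)+(P-Q)^2}.$$

Following a standard device of real algebra, we single out the functions that are bounded in the order defined by $\mathcal F$:

$$\mathcal B=\{g:\ C\pm g\in\mathcal F\text{ for some constant }C\},$$

$$\mathcal F^+=\{c+P:\ c>0,\ P\in\mathcal F\},\qquad \mathcal U=\mathcal F^+\cap\mathcal B.$$

A subscript $0$ denotes the case $m=0$. Members of $\mathcal F_0$ are flows of load zero for every $m$.

**Lemma 4.**

*(a) If $P\in\mathcal F$ and $U\in\mathcal F^+$, then $P/(U+P)$ and $1/U$ belong to $\mathcal B$.*

*(b) $\mathcal B$ is an algebra. If $U\in\mathcal U$, then $1/U\in\mathcal U$ and $U\mathcal F\subset\mathcal F$. Moreover, there is a constant $c(U)$ with $\ell(PU)\le c(U)\|P\|$ for all $P\in\mathcal F_0$.*

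*(c) If $P\in\mathcal F$ and $P^2\in\mathcal B$, then $P\in\mathcal B$.*

*(d) If $g\in\mathcal B$ and $\epsilon>0$, then $\epsilon+g^2\in\mathcal U$.*

*(e) $\mathcal F^+$ and $\mathcal U$ are closed under square roots.*

The next two lemmas attach output neurons and close feedback loops.

**Lemma 5.** *(a) If $P\in\mathcal F_0$, $U\in\mathcal F_0^+$ and $P<U$ on $I$, some GNN has $q_O=P/U$. (b) If $g,h\in\mathcal B_0$ and $h>0$ on $I$, some BGNN realizes $g/h$.*

**Lemma 6.** *Let $G_1,\dots,G_m\in\mathcal F$ satisfy $\sum_k\ell(G_k)<1$, and let $y^*:I\to[0,3]^m$ satisfy $y^*(x)=G(x,y^*(x))$. Then the substitution $y=y^*(x)$ maps $\mathcal F$ into $\mathcal F_0$, and hence $\mathcal U$ into $\mathcal U_0$.*

We also need a large supply of flows. Let $\mathcal M$ be the smallest algebra of functions on $\mathbb R^{s+m}$ that contains the polynomials and, with each $g$, contains $(1+g^2)^{-1/2^k}$ for all $k\ge1$. It is a variant of a ring used in [10, §2.7]. Its members are continuous and semialgebraic, and it is closed under composition.

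**Lemma 7.**

*(a) If $g\in\mathcal M$ is everywhere positive, then $g^{\pm1/2}\in\mathcal M$.*

*(b) Let $g,h\in\mathcal M$, $h\ge0$ and $a>0$. If $|g|<a$ on the zero set of $h$, some $\bar g\in\mathcal M$ agrees with $g$ on that set and satisfies $|\bar g|\le a$ everywhere.*

Given $\delta>0$, we regard a function of $(u,t)\in\mathbb R^{s+m}$ as a function on $D$ through

$$u_v=\sqrt{x_v+\delta},\qquad t_k=\frac{y_k-1}{y_k+1}. \tag{4}$$

**Lemma 8.** *If $g\in\mathcal M$ is bounded on $\mathbb R^{s+m}$, then under (4) it belongs to $\mathcal B$. If also $\inf g>0$, it belongs to $\mathcal U$.*

The last premise puts the return property in geometric form. The link it uses, between continuation along arcs and the components of a resolution of singularities, comes from Kurdyka's theory of arc-symmetric sets [11]. Write $x(u)=(u_v^2-\delta)_v$ and $K=[-\delta,1+\delta]^s$.

**Lemma 9.** *Let $f$ have the return property with constant $2\delta\le1$. There are $m\ge2$, a set $W\subset[-\delta,\infty)^s\times[-1,1]^m$, a continuous map $\zeta:K\to\mathbb R^m$ and a polynomial map $E(x,z)$ such that:*

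*(a) The part of $W$ above $K$ is the graph of $\zeta$, and $(\zeta_1,\zeta_2)=(f,1)/(1+f^2)$.*

*(b) $E=0$ on $W$, and $\partial E/\partial z$ has rank $m$ on the graph of $\zeta$.*

*(c) Some non-negative $h\in\mathcal M$ vanishes exactly at the points $(u,z)$ with $(x(u),z)\in W$.*

*(d) At each point of $W$, $(z_1,z_2)=(a,1)/(1+a^2)$, where $a\in\mathbb R\cup\{\infty\}$ is the final value $\varphi(1)$ of a $2\delta$-continuation of $f$.*

### 4.2 BGNN Realization

The feedforward case follows at once from the premises.

**Theorem 3.** *A function is realized by a feedforward BGNN if and only if it is a quotient of polynomials whose denominator does not vanish on $I$.*

**Proof:** Solving (1) neuron by neuron shows that each $q_i$, and then (3), has this form.

Conversely, the proofs of Lemmas 4(a), 4(b) and 5 create no cycles, so these lemmas hold for feedforward modules. Thus $1/(1+x_v)$ and $x_v/(1+x_v)$ lie in the algebra $\mathcal B_0$. Choose the denominator positive on $I$, and divide it and the numerator by a high power of $\prod_v(1+x_v)$. Both are then in $\mathcal B_0$, and Lemma 5(b) applies. **Q.E.D.**

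For the general case we combine two fixed point equations with a common solution. One resembles Newton's method. It has small load but is uncontrolled far from the cube. The other is bounded everywhere but may have a very large load.

**Lemma 10.** *In the setting of Lemma 9, let $p(z)$ be a polynomial with $\inf_W p>0$. Then $p(\zeta(x))\in\mathcal U_0$.*

**Proof:** Here $x$ ranges over $[-\delta,\infty)^s$, and functions of $x$ are also viewed as functions of $u$ through $x(u)$. Put $\psi_{a,j}(x)=\sum_v(x_v/a)^{2j}$. If $0<a'<a<a''$, then as $j\to\infty$ this tends uniformly to zero on $|x|\le a'$, and eventually exceeds any given polynomial on $|x|\ge a''$.

*Step 1: constants.* Let $d$ be the degree of $E$ in $z$. Let $t^\alpha$ range over the $\nu$ monomials of degree at most $d$. By Lemma 4, $t_k=1-2/(1+y_k)\in\mathcal B$, so there is $C_0$ with all $C_0\pm t^\alpha\in\mathcal U$. Set

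$$C_1=\tfrac32\sum_\alpha\,[c(C_0+t^\alpha)+c(C_0-t^\alpha)].$$

Fix $\epsilon>0$ with $2\epsilon\nu C_0<1/6$ and $16mC_1\epsilon<1$.

*Step 2: the first equation.* The matrix $\partial_zE(x,\zeta(x))$ has a continuous left inverse on $K$. For $0<\beta<1/4$, choose a polynomial matrix $H$ within $\beta$ of this inverse on $K$, and a polynomial map $z_0$ within $\beta^2$ of $\zeta$ on $K$.

Let $\sigma=\beta+\psi_{1+3\delta/4,\,j}$, with $j$ so large that $\sigma\le2\beta$ for $|x|\le1+\delta/2$ and $\sigma>4(1+|z_0|)$ outside $K$. By Lemma 9(a),

$$|z-z_0(x)|<\sigma(x)/4\quad\text{on all of }W. \tag{5}$$

Define

$$N(x,t)=t-\frac{H(x)\,E(x,z_0+\sigma t)}{\sigma}=\sum_\alpha b_\alpha(x)\,t^\alpha .$$

For $|x|\le1+\delta/2$, the constant coefficient is $O(\beta^2/\sigma)$, the linear part is $\mathrm{Id}-H\,\partial_zE(x,z_0)=O(\beta)$, and the other coefficients are $O(\sigma)$. The implied constants depend only on $E$ and $\zeta$. Fix $\beta$ so that all $|b_\alpha|\le\epsilon$ on this set.

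For $x\in I$, put $t^*=(\zeta-z_0)/\sigma$. Then $|t^*|<1/4$ and $N(x,t^*)=t^*$.

*Step 3: the second equation.* Let $\tilde h(u,t)=h(u,z_0+\sigma t)\in\mathcal M$. By (5), $|t|<1/4$ on its zero set. Lemma 7(b) gives functions $\bar t_k\in\mathcal M$ that equal $t_k$ on this set and satisfy $|\bar t_k|\le1/4$ everywhere. In particular, $\bar t(u,t^*)=t^*$.

By Lemma 8, $1/3\pm\bar t_k\in\mathcal U$. Let $C_2$ be the largest of the constants $c(1/3\pm\bar t_k)$.

*Step 4: combining the equations.* Let $\theta=1/(1+1/j+\psi_{1+\delta/4,\,j})$ for a new integer $j$. The $b_\alpha$ have polynomial growth, since $\sigma\ge\beta$. We can therefore choose $j$ so large that

$$|\theta b_\alpha|\le\epsilon\ \text{ everywhere},\qquad 16mC_2\,\sup_I(1-\theta)<1 .$$

Put $T=\theta N+(1-\theta)\bar t$, which also fixes $t^*$. For each $k$,

$$\tfrac12\pm T_k=\big(2\epsilon\nu C_0\pm\theta N_k\big)+(1-\theta)\big(\tfrac13\pm\bar t_k\big)+\big(\tfrac16-2\epsilon\nu C_0+\tfrac\theta3\big). \tag{6}$$

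Writing $b$ for the $k$-th coordinate of $b_\alpha$, the first term is the sum over $\alpha$ of

$$\tfrac12(2\epsilon\pm\theta b)(C_0+t^\alpha)+\tfrac12(2\epsilon\mp\theta b)(C_0-t^\alpha).$$

Lemma 8 with $m=0$ shows that $2\epsilon\pm\theta b$, $1-\theta$ and the last term of (6) belong to $\mathcal U_0$. By Lemma 4(b), the functions $1/2\pm T_k$ are therefore flows, of load at most

$$C_1\epsilon+C_2\sup_I(1-\theta)<\frac1{8m}.$$

Since flows are non-negative, $|T_k|\le1/2$ on $D$.

*Step 5: closing the loop.* By Lemma 3,

$$G_k=\frac{1+T_k}{1-T_k}=\frac{1+2(\frac12+T_k)}{1+2(\frac12-T_k)}$$

is a flow, bounded by 3, with $\ell(G_k)<(2+3\cdot2)/(8m)=1/m$. The point $y^*$ with $y_k^*=(1+t_k^*)/(1-t_k^*)$ lies in $[0,3]^m$ and is fixed by $G$. Hence Lemma 6 applies.

Finally, let $0<c\le p\le C$ on $W$. Apply Lemma 7(b) to $p(z_0+\sigma t)-C$ and $\tilde h$ with $a=C-c/2$, and add $C$. This gives $g\in\mathcal M$ with $c/2\le g\le2C$ and $g(u,t^*)=p(\zeta)$. By Lemmas 8 and 6, $p(\zeta)\in\mathcal U_0$. **Q.E.D.**

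**Theorem 4.** *For every $s\ge1$, a function $f:[0,1]^s\to\mathbb R$ is realized by a BGNN if and only if it has the return property.*

**Proof:** Necessity is Theorem 2. For sufficiency, apply Lemma 10 to $2+z_1$ and $2+z_2$. This gives $\zeta_1,\zeta_2\in\mathcal B_0$. Since $\zeta_2>0$ and $f=\zeta_1/\zeta_2$, Lemma 5(b) provides the network. **Q.E.D.**

### 4.3 CGNN Realization

The CGNN is subject to one further restriction.

**Theorem 5.** *The following are equivalent.*

*(i) For some $b>0$, a CGNN realizes $bf$.*

*(ii) The function $f$ has the return property, and there are $\delta>0$ and a non-empty open interval $J\subset(-\infty,\min_I f)$ such that $\varphi([0,1])$ avoids $J$ for every $\delta$-continuation of $f$.*

*Under (ii), every $b>1/\mathrm{length}(J)$ is possible.*

**Proof:** Assume (i). Theorem 2 gives the return property. Along the path of Lemma 2 we have $q_O\ge-1$, so $q_O/(1-q_O)$ avoids $(-1,-1/2)$. By continuity, $b\varphi-c$ avoids this interval on $[0,1]$. Since $bf-c\ge0$ on $I$, (ii) follows.

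Assume (ii), and take $a_1<a_2$ in $J$. Apply Lemma 9 with a constant small enough for both conditions in (ii). In the notation of part (d) of that lemma, the expressions

$$p_1=\frac{(a-a_1)(a-a_2)}{1+a^2},\qquad p_2=\frac{(a-a_1)^2}{1+a^2}$$

are affine in $z_1,z_2$. They are positive for $a$ in the compact set $(\mathbb R\cup\{\infty\})\setminus J$, so they have positive infima on $W$. By Lemmas 10 and 5(a), some GNN has

$$q_O=\frac{p_1(\zeta)}{p_2(\zeta)}=\frac{f-a_2}{f-a_1}<1,\qquad A_O=\frac{f-a_2}{a_2-a_1}.$$

Take $b=1/(a_2-a_1)$ and $c=ba_2$. **Q.E.D.**

Every CGNN output is thus a BGNN output, but the converse fails. The continuations of $1-x$ take every negative value, so no CGNN realizes $1-x$, even with feedback.

Both restrictions disappear if the network is also given the complements of its inputs.

**Theorem 6.** *If $f$ is Nash on some $I_\delta$, then $f(x)=F(x,1-x)$ for a function $F$ on $[0,1]^{2s}$ that is realized both by a CGNN and by a BGNN.*

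**Proof:** Let $\eta=\delta/2$ and $F(x,x')=f(\xi)$, where

$$\xi_v=\frac{(1+2\eta)(x_v+\eta)}{x_v+x_v'+2\eta}-\eta .$$

For $x,x'>-\eta$ we have $\xi\in I_\eta$, and $\xi=x$ when $x'=1-x$. Thus $F$ is bounded and Nash on $(-\eta,\infty)^{2s}$. Apply Theorem 4, and Theorem 5 with $J$ unbounded. **Q.E.D.**

## 5 The Number of Feedback Connections

In [4], the number of hidden layers used for approximation grows with the number of variables. For exact realization, the amount of feedback must grow. The proof adapts the counting argument for fans of orderings, which is used to bound from below the number of inequalities defining a semialgebraic set [12].

**Theorem 7.** *The function $f=\sum_{v=1}^s\sqrt{1+x_v}$ is realized by a network that becomes feedforward when $s$ connections are removed. In any BGNN or CGNN realizing $f$, at least $s$ neurons, and hence at least $s$ connections, must be removed to destroy all cycles.*

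**Proof:** Lemma 3(c) with $P=Q=x_v/4$ gives the flow $\sqrt{1+x_v}$ using one cycle. Split the flow $2f$ equally between the excitatory and inhibitory inputs of a neuron of rate 1. Its average potential is $f$.

For the lower bound, take a network realizing $f$ and discard the neurons with $q_i\equiv0$. Each remaining neuron is reached by an excitatory path from an input or from a neuron with $\Lambda>0$. So for $x>0$, every non-negative solution of (1) is positive.

Let $\mathbb K=\mathbb R(x,q(x))$. The element $f\in\mathbb K$ has $2^s$ distinct conjugates over $\mathbb R(x)$, so $\mathbb K$ contains every $\sqrt{1+x_v}$. Order $\mathbb R(x)$ so that each $x_v$ exceeds all of $\mathbb R(x_1,\dots,x_{v-1})$. Call an ordering of $\mathbb K$ *admissible* if it extends this one and makes all $q_i$ positive.

*The number of admissible orderings is odd.* Choose a linear combination $\xi$ of the $q_i$ that generates $\mathbb K$ over $\mathbb R(x)$. Let $\Phi$ be its minimal polynomial, and write $q=Q(x,\xi)$ with $Q$ polynomial in $\xi$. Let $Z$ be the set where a denominator or the discriminant of $\Phi$ vanishes. For $x\notin Z$, distinct roots of $\Phi$ give distinct solutions of (1). Let $n(x)$ count the real roots with $Q>0$. By Lemma 1(b), $n=1$ on $(0,1)^s\setminus Z$.

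Join such a point by a segment to any $x>0$ outside $Z$. The points $(x',Q(x',\xi))$ above the corresponding line have an algebraic curve as their Zariski closure. Its positive real points above the segment form a compact graph, by Lemma 1(a). A real algebraic curve has an even number of half-branches at each point [10, §9.5]. Hence the vertices of odd degree are exactly the $1+n(x)$ points above the two ends, and $n(x)$ is odd.

By the Tarski transfer principle, the same holds at the point $x$ with coordinates in the real closure of $\mathbb R(x)$. The roots of $\Phi$ in that field correspond bijectively to the extensions of the ordering to $\mathbb K$. This proves the claim.

*With too little feedback, the number is even.* Suppose that removing neurons $1,\dots,k$ destroys all cycles, where $k<s$. By (1), an extension of the ordering is admissible as soon as $q_1,\dots,q_k>0$.

Each extension has a natural valuation $w$, whose ring consists of the elements bounded by real numbers. The values $w(1+x_v)$ freely generate the value group of $\mathbb R(x)$. This group has finite index in the torsion-free value group $\Gamma$ of $\mathbb K$, so $\Gamma\cong\mathbb Z^s$.

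By the Baer–Krull theorem [10, §10.1], multiplying the sign of each $a\neq0$ by $\chi(w(a))$, for a character $\chi:\Gamma\to\{\pm1\}$, gives $2^s$ distinct orderings with the same natural valuation. They all extend the given ordering, since $w(1+x_v)\in2\Gamma$. These families partition the extensions. In each family, the admissible orderings are either absent or form a coset of a subgroup of index at most $2^k<2^s$. Their total number is therefore even, a contradiction. **Q.E.D.**

## 6 Conclusions

Uniform approximation does not distinguish the BGNN from the CGNN, or feedforward from recurrent networks. Exact realization makes both distinctions. Feedback enlarges the class of BGNN outputs from the rational functions to the algebraic functions with the return property. A clamping constant cannot replace the negative output neuron. Complementary inputs remove every restriction other than being algebraic and analytic near the cube.

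Our construction gives no useful bound on the size of the network. We do not know whether the number of feedback connections can be bounded in terms of $s$ alone. Theorem 7 shows that such a bound would be at least $s$.

## Appendix: Proofs of the Technical Lemmas

We use four published results.

- **Positivstellensatz** (Krivine, Stengle; [10, §4.4]). Let a polynomial $g$ be positive on a set defined by finitely many polynomial equations and inequalities $w_j\ge0$. Then $ag=1+b$ on that set, where $a$ and $b$ are sums of terms, each a square of a polynomial times a product of some of the $w_j$.
- **Polynomial growth** [10, §2.6]. A continuous semialgebraic function on a closed semialgebraic subset of $\mathbb R^N$ is bounded in absolute value by some $C(1+\sum\xi_i^2)^k$.
- **Separation** (Mostowski [13]; [10, §2.7]). Given two disjoint closed semialgebraic subsets of $\mathbb R^N$, some finite sum $\sum_iP_i\sqrt{Q_i}$ is positive on the first and negative on the second. Here $P_i,Q_i$ are polynomials and $Q_i>0$ on $\mathbb R^N$.
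- **Resolution** (Hironaka [14]). A variety over $\mathbb R$ admits a projective birational morphism from a non-singular variety that is an isomorphism above its non-singular points.

**Proof of Lemma 1:** (a) Choose $\kappa>1$ so that $\kappa P^+$ has spectral radius less than 1. Choose $\eta$ so that $0<r(i)/[r(i)+\lambda^-(i)]\le\kappa$ whenever $x,q\ge-\eta$. With $b_i=\Lambda(i)+\sum_vx_v\omega^+(v,i)$, system (1) gives

$$\lambda^+(i)=b_i+\sum_j\lambda^+(j)\,\frac{r(j)}{r(j)+\lambda^-(j)}\,p^+(j,i).$$

Summing the Neumann series yields $q=bG$, where

$$0\le G\le(\mathrm{Id}-\kappa P^+)^{-1}\,\mathrm{diag}(\kappa/r(i)).$$

The $b_i$ are affine in $x$, at least $-s\delta$ on $\Omega_\delta$, and non-negative for $x\ge0$. This proves (a) for small $\delta$.

(b) Let $x\in I$, and let $q\in[0,1)^n$ and $q'\ge-\eta$ be solutions. By (a), $q'\ge0$. Write $\Delta=q'-q$, and let $\lambda'^-(i)\ge0$ be the inhibitory rate at $q'$. Subtracting the equations gives

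$$[r(i)+\lambda'^-(i)]\,\Delta_i=\sum_j[\omega^+(j,i)-q_i\omega^-(j,i)]\,\Delta_j .$$

Hence

$$r(i)|\Delta_i|\le\sum_j r(j)|\Delta_j|\,[p^+(j,i)+q_ip^-(j,i)].$$

The matrix in brackets is substochastic. Since all $q_i<1$, any of its rows with sum 1 coincides with the corresponding row of $P^+$. By openness it has no closed class, so its spectral radius is less than 1 and $\Delta=0$.

A vector in the kernel of the Jacobian of (1) satisfies the same linear system with $\lambda^-$ in place of $\lambda'^-$, so the Jacobian is invertible. The implicit function theorem gives an analytic solution near $x$. By (a) and uniqueness at $x$, all solutions $q'\ge-\eta$ at nearby inputs are close to $q$, so they coincide with this solution. Compactness of $I$ gives a suitable $\delta$. The solution is analytic and semialgebraic, hence Nash. **Q.E.D.**

**Proof of Lemma 3:** The flows $1,x_v,y_k$ need no neurons.

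(a) Multiplying all rates, weights and outlet coefficients of a module by $a>0$ preserves the $q_i$ and multiplies the flow and load by $a$. For a sum, merge the outlets of two disjoint modules.

(b) Let $C>\|G\|$. Feed $P$ as excitation and $CQ$ as inhibition to a new neuron of rate $C$. Then $q=G/C<1$, and the outlet is $Cq$.

(c) Let $S$ be the square root in the statement, and put $a=(S-1+P-Q)/2$ and $b=(S-1-P+Q)/2$. These are non-negative and satisfy $a(1+b)=P$ and $b(1+a)=Q$. Take two neurons of rate 1, excited by $2P$ and $2Q$, that inhibit each other with weight $1/2$. Their equations are solved by $q_1=2a<1$ and $q_2=2b<1$. Each has weight $1/2$ left for an outlet. **Q.E.D.**

**Proof of Lemma 4:** By Lemma 3(b), a flow divided by a member of $\mathcal F^+$ is a flow.

(a) The flows $P/(U+P)$ and $U/(U+P)$ have sum 1. If $U=c+Q$, so do $c/U$ and $Q/U$.

(b) If $C-U\in\mathcal F$, then $1/U=1/C+(C-U)/(CU)\in\mathcal F^+$. With (a), this gives $1/U\in\mathcal U$. Write $1/U=c(1+Q)$. Then $PU=(P/c)/(1+Q)$ is a flow for every flow $P$. For $P\in\mathcal F_0$, its load is at most $\|P\|\,\|U\|\,\ell(Q)$.

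The set $\mathcal B$ is a vector space. If $g,g'\in\mathcal B$, then $C\pm g$ and $C\pm g'$ lie in $\mathcal U$ for large $C$, and

$$2(C^2\pm gg')=(C+g)(C\pm g')+(C-g)(C\mp g')\in\mathcal F .$$

(c) Use $P=1+(P^2-1)/(1+P)$ with (a) and (b).

(d) For large $C$, both $p=(C+g)/(2C)$ and $1-p$ lie in $\mathcal U$. The second moment of the binomial distribution gives

$$g^2+\frac{C^2}{j-1}=\frac{jC^2}{j-1}\sum_{k=0}^j\binom jk\Big(\frac{2k}{j}-1\Big)^2p^k(1-p)^{j-k}\in\mathcal F .$$

Take $j$ with $C^2/(j-1)<\epsilon$.

(e) For a flow $Q<2$, Lemma 3(c) with both inputs equal to $Q/4$ gives $\sqrt{1+Q}\in\mathcal F^+$. For any flow $Q$, this and (c) give $\sqrt{1+Q/(1+Q)}\in\mathcal U$. Now

$$\sqrt{1+2Q}=\sqrt{1+Q}\,\sqrt{1+Q/(1+Q)},$$

so the conclusion passes from $Q$ to $2Q$. Every flow is bounded on $D$, so repeated doubling proves the claim for $\mathcal F^+$. The claim for $\mathcal U$ follows from (c). **Q.E.D.**

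**Proof of Lemma 5:** (a) Write $U=c+Q$. Feed $P$ as excitation and $Q$ as inhibition to a neuron of rate $c$. Then multiply all weights, and all rates of the non-input neurons, by a small constant. This preserves (1) and enforces (2) at the inputs.

(b) For large $C$, build in this way two neurons with

$$q_{O,+}=\frac{C+g}{C+g+h},\qquad q_{O,-}=\frac{C}{C+h}.$$

The output (3) is $(C+g)/h-C/h=g/h$. **Q.E.D.**

**Proof of Lemma 6:** Let $P\in\mathcal F$. For small $\epsilon>0$, there are modules for $G_1,\dots,G_m$ and $\epsilon P$ of total load less than 1. Feed $G_k$ as excitation to a new neuron of rate 4. Replace every weight $w$ leaving the source $y_k$ by a weight $4w$ leaving this neuron.

The new neurons satisfy (2) strictly, so the network remains open. Its equations are solved by the values $y_k^*(x)/4<1$ together with the solutions of the modules at $(x,y^*(x))$. It is therefore stable, and its outlet is $\epsilon P(x,y^*(x))$. Rescale by Lemma 3(a). **Q.E.D.**

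**Proof of Lemma 7:** (a) The claim holds for $1+g_1^2$ by definition. It extends to $1+g_1^2+\dots+g_k^2$ by induction, using $G+g_k^2=G\,[1+(g_kG^{-1/2})^2]$.

A general $g\in\mathcal M$ is a polynomial in the coordinates and finitely many functions $w_j=(1+g_j^2)^{-1/2^{k_j}}$, where $g_j$ is a polynomial in the coordinates and $w_1,\dots,w_{j-1}$. The graph of $(w_j)_j$ is defined by $w_j^{2^{k_j}}(1+g_j^2)=1$ and $w_j\ge0$. Each $w_j$ is a square in $\mathcal M$, so the Positivstellensatz gives $ag=1+b$ with $a,b$ sums of squares in $\mathcal M$. Then

$$g=\frac{1+b+ag^2}{1+a+b},$$

and the first case applies to the numerator and the denominator.

(b) On the closed set $\{|g|\ge a\}$ we have $h>0$. There $|g|/(ah)$ is bounded by a polynomial $\Pi$ that is positive everywhere. Take $\bar g=g/(1+\Pi h)$. **Q.E.D.**

**Proof of Lemma 8:** Put $M=(x_1+\dots+x_s)/(8s)\le1/8$, and define $L>0$ by

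$$L^2=1+\frac{4M^2}{1+8M}=\frac{15}{16}+\frac M2+\frac1{16(1+8M)} .$$

By Lemma 4, $L\in\mathcal F^+$, and both $1/L$ and $x_v/L^2$ lie in $\mathcal B$. Hence $\mathcal R=\bigcup_{j\ge0}L^j\mathcal B$ is an increasing union and an algebra. It contains each $t_k$. It also contains each $u_v$, since $u_v/L$ is a flow whose square lies in $\mathcal B$.

We claim that for $g\in\mathcal R$ and $w=(1+g^2)^{-1/2}$,

$$gw\in\mathcal B,\qquad w^{1/2^k}\in\mathcal B\quad(k\ge0). \tag{7}$$

For $g\in\mathcal B$, this follows from Lemma 4(b), (d) and (e). It remains to pass from $g$ to $Lg$.

Put $e=gw\in\mathcal B$. Since $e^2+w^2=1$,

$$2\pm e=1+\tfrac12(1\pm e)^2+\tfrac12w^2\in\mathcal U .$$

Apply Lemma 3(c) to the flows $M(2\pm e)\le3/8$. We obtain flows $a,b$ with

$$a-b=2Me,\qquad S=1+a+b=\sqrt{1+8M+4M^2e^2}.$$

By Lemma 4(a), $1/S$, $a/S$ and $b/S$ lie in $\mathcal B$. Let $\rho=\sqrt{1+8M}/S$. Then $\rho^2=1-((a-b)/S)^2\in\mathcal B$. Each $\rho^{1/2^k}$ is a quotient of members of $\mathcal F^+$, so it lies in $\mathcal B$ by repeated use of Lemma 4(c).

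Since $1+L^2g^2=(1+g^2)[1+(L^2-1)e^2]$, we have $(1+L^2g^2)^{-1/2}=w\rho$. Moreover,

$$Lg\cdot w\rho=\sqrt{1+\frac{4M}{(1+2M)^2}}\;\cdot\;\frac{e+a-b}{S}.$$

The first factor lies in $\mathcal U$ and the second in $\mathcal B$. This proves (7) for $Lg$, and hence on $\mathcal R$.

By (7), the substitution (4) maps all of $\mathcal M$ into $\mathcal R$. Now let $g\in\mathcal M$ with $|g|<C$ everywhere. By Lemma 7(a), $h=\sqrt{(C^2-g^2)/(1+g^2)}\in\mathcal M$. Then

$$g=\sqrt{1+C^2}\cdot\frac{g}{\sqrt{1+g^2}}\cdot\frac1{\sqrt{1+h^2}}\in\mathcal B$$

by (7). If $\inf g>\epsilon>0$, apply this result to $\sqrt{g-\epsilon}$ and use Lemma 4(d). **Q.E.D.**

**Proof of Lemma 9:** Let $X_0\subset\mathbb A^s\times\mathbb P^1$ be the Zariski closure of the graph of $f$ over $I_{2\delta}$. It is irreducible of dimension $s$.

We use the argument of Artin and Mazur [15]. Rings of analytic germs are integrally closed, so the graph lifts to an analytic section of the normalization of $X_0$. A normal variety is analytically irreducible at each point, so near the section it coincides with the section and is non-singular.

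Resolving the remaining singularities gives a non-singular closed subvariety $X\subset\mathbb A^s\times\mathbb P^k$ and a morphism $F:X\to\mathbb P^1$. The map $(x,F):X\to X_0$ is proper and birational, and $X$ has an analytic section over $I_{2\delta}$ on which $F=f$.

Embed $\mathbb P^k(\mathbb R)$ as the set of orthogonal projection matrices of rank one, and add the coordinates $(z_1,z_2)=(F,1)/(1+F^2)$. This identifies $X(\mathbb R)$ with a non-singular algebraic set $V\subset\mathbb R^s\times[-1,1]^m$ of dimension $s$. The section becomes the graph $\Sigma$ of an analytic map $\zeta$. It is open in $V$ and closed in the part of $V$ above $I_{2\delta}$.

Let $E$ list generators of the ideal of $V$. The kernel of its Jacobian is the tangent space of $V$, which along $\Sigma$ is a graph over the $x$-space. So $\partial E/\partial z$ has rank $m$ there.

Let $W_0$ be the component of $V\cap\{x\in\Omega_{2\delta}\}$ containing $\Sigma$. Any point $p\in W_0$ can be reached from $\Sigma$ by a Nash path in $W_0$. Indeed, approximate a continuous path by a polynomial one with the same ends, and apply the nearest-point projection onto $W_0$, which is analytic and semialgebraic near the path. Along the resulting path, $(x,F)$ is a $2\delta$-continuation of $f$. By the return property,

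$$F(p)=f(x(p))\quad\text{for every }p\in W_0\text{ above }I_{2\delta}. \tag{8}$$

Suppose that some such $p$ is not in $\Sigma$. These points then form a non-empty open subset of $V$, which is Zariski dense in $X$. By (8), each has the same image under $(x,F)$ as a point of $\Sigma$. This is impossible, since $(x,F)$ is an isomorphism above a dense Zariski open subset of $X_0$. Thus $W_0$ coincides with $\Sigma$ above $I_{2\delta}$, and $W=W_0\cap\{x\ge-\delta\}$ satisfies (a), (b) and (d).

Finally, $W$ and $(V\setminus W_0)\cap\{x\ge-\delta\}$ are disjoint closed semialgebraic sets. The separation theorem and Lemma 7(a) give $g\in\mathcal M$, positive on the first and negative on the second. Evaluate $g$ and $E$ at $(x(u),z)$, and put

$$h=\sqrt{g^2+\textstyle\sum_iE_i^2}\;-\;g .$$

The radicand is everywhere positive, so $h\in\mathcal M$. Also $h\ge0$, with equality exactly when $E=0$ and $g>0$. This proves (c). **Q.E.D.**
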